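# A Short Verification Proof for Entropy-Regularized Linear-Quadratic Stackelberg Differential Games with Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Hu, Li, Xu and Xu asserts that a solution of their coupled Hamilton-Jacobi-Bellman-Isaacs (HJBI) equations yields a Gaussian Stackelberg equilibrium and both equilibrium costs. This paper gives a short proof in which one identity serves both players. Each policy is compared with a Gaussian centered at the policy's own mean. This reduces both optimizations over densities to completing a square, and one application of Itô's formula then gives the exact cost of a deviation. Read literally, the printed theorem is false. Its tail condition must be imposed on the HJBI solutions, and the two follower responses used in its derivation must be kept apart. We prove all four assertions with these corrections, for general $C^2$ solutions, and show by scalar examples that neither correction can be omitted.

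## I. Introduction

### A. Background and motivation

In a Stackelberg differential game (SDG), a leader chooses a policy while anticipating a follower's reaction. In entropy-regularized reinforcement learning (ERRL), actions are drawn from densities and the cost rewards their entropy [2]. Hu, Li, Xu and Xu [1] combine the two in a linear-quadratic (LQ) model with regime switching. Their verification theorem [1, Theorem 3] connects the coupled HJBI equations to the game, and is the reason for solving those equations numerically.

Their argument finds the follower's Gaussian policy by a Lagrange multiplier calculation over densities. It then treats the leader's cost by Itô's formula, two successive limits and a comparison of Hamiltonians along two trajectories. The leader's minimization and the follower's verification are omitted as similar.

The two minimizations differ, however. Once the follower's reaction is substituted, the leader's Hamiltonian need not be convex in the leader's density (Section IV-A), so stationarity does not by itself give a minimum. We look for an argument that handles both players at once.

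### B. Main contributions of this paper

Verification through a static Stackelberg game between Hamiltonians goes back to Başar and Haurie [3]. Diffusion versions are due to Bensoussan, Chen and Sethi [4] and to Huang and Shi [5], the latter for strictly convex Hamiltonians with controlled diffusion. The difference between this feedback equilibrium and one in which the leader commits to a whole policy is well known [6], [7].

For a single optimizer, the excess cost is known to be an integrated relative entropy with respect to the optimal policy; see [8], [9] and, closest to our setting, Liu [10, Section 3.2]. Our Itô step is this classical argument. Separating an exploratory policy's moments from its shape is also a known device in LQ control [11]. What we add is a centered form of the relative entropy identity that applies to the leader as well.

The paper provides the following.

- One algebraic lemma gives both equilibrium policies as global minimizers, with no calculus of variations and no convexity in the density.
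- One cost identity gives all four assertions of [1, Theorem 3], together with the exact gaps in its two inequalities. No result of [1] is used.
- Explicit examples show why the printed statement must be corrected. In particular, its two inequalities need not hold for any single response map.

Section II sets up the game. Section III derives the policies and states the verification theorem. Section IV contains the examples, and Section V concludes. The remaining proofs occupy three short appendices.

## Notations

$\mathcal P$ is the set of probability densities on $\mathbb R^p$ with finite second moment. The mean and covariance of $\mu\in\mathcal P$ are $\bar\mu$ and $\Sigma_\mu$. For $\Sigma>0$, put

$$
\mathcal D(\mu;\Sigma):=\int\mu\ln\frac{\mu}{\nu},\qquad \nu\text{ the density of }\mathcal N(\bar\mu,\Sigma).
$$

The inequality $t\ln t\ge t-1$ shows that $\mathcal D(\mu;\Sigma)\in[0,\infty]$, with value zero exactly when $\mu=\nu$. Since $\ln\nu$ is $\mu$-integrable, $\int\mu\ln\mu$ is well defined in $(-\infty,\infty]$.

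The regimes are $\mathcal M=\{1,\dots,m\}$, and $\mathcal C$ is the set of functions on $\mathbb R^n\times\mathcal M$ that are $C^2$ in $x$. The gradient and Hessian in $x$ are $\nabla\psi$ and $\nabla^2\psi$. The arguments $(x,i)$ are usually suppressed, and integrands in time are evaluated along the state and regime.

## II. Formulation and problem

### A. The exploratory game

On a filtered probability space, let $W$ be an $n$-dimensional Brownian motion and $\alpha$ an independent Markov chain on $\mathcal M$ with generator $(q_{ij})$. For actions $u,v\in\mathbb R^p$ of the leader and the follower, set

$$
\begin{aligned}
b&=Ax+B_1u+B_2v, & r_1&=x^TQ_1x+(u+\theta_1v)^TR_1(u+\theta_1v),\\
\sigma&=Cx+D_1u+D_2v, & r_2&=x^TQ_2x+(v+\theta_2u)^TR_2(v+\theta_2u).
\end{aligned}
$$

All coefficients depend on the regime, with $Q_k\ge0$, $R_k>0$ and $\theta_k\in(0,1)$.

The leader and the follower use feedback densities $\pi(\cdot\mid x,i)$ and $\gamma(\cdot\mid x,i)$ in $\mathcal P$. Writing $\langle f\rangle=\iint f(u,v)\pi(u)\gamma(v)\,du\,dv$, the state equation is

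$$
dX_s=\langle b\rangle\,ds+\langle\sigma\sigma^T\rangle^{1/2}\,dW_s,\qquad (X_0,\alpha_0)=(x,i).\tag{2.1}
$$

For temperatures $\lambda_k>0$ and discount rates $\rho_k>0$, the costs are

$$
\begin{gathered}
\ell_1=\langle r_1\rangle+\lambda_1\int\pi\ln\pi,\qquad
\ell_2=\langle r_2\rangle+\lambda_2\int\gamma\ln\gamma,\\
J_k(x,i,\pi,\gamma)=\mathbb E_{x,i}\int_0^\infty e^{-\rho_ks}\ell_k\,ds.
\end{gathered}\tag{2.2}
$$

We need only the following part of the admissibility requirements of [1].

**Assumption 1.** Each policy pair considered comes with a nonexplosive solution of (2.1), along which the policies are progressively measurable and

$$
\mathbb E_{x,i}\int_0^t\langle|u|^2+|v|^2\rangle\,ds<\infty\qquad\text{for all }t\ge0.
$$

**Definition 1.** For $\psi\in\mathcal C$ and a given initial point, $\mathcal A_k(\psi)$ is the set of such pairs that satisfy the following tail condition. There are bounded stopping times $\tau_N\uparrow\infty$, with $|X|$ bounded by a constant on each $[0,\tau_N]$, such that

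$$
\mathbb E_{x,i}\big[e^{-\rho_k\tau_N}\psi(X_{\tau_N},\alpha_{\tau_N})\big]\longrightarrow0.\tag{2.3}
$$

**Remark 1.** The tail condition [1, Assumption 1(iv)] is printed for $J_k$, but [1, Appendix D] applies it to the HJBI solution. Condition (2.3) is its stopped version for that solution. It is also necessary for the cost identity below whenever the cost is finite (Appendix B).

It is easy to check when $|\psi|\le c(1+|x|^2)$. Assumption 1 and the Doob and Gronwall inequalities give $\mathbb E\sup_{s\le T}|X_s|^2<\infty$. By dominated convergence, stopping on exit from a large ball changes $\mathbb E[e^{-\rho_kT}\psi(X_T,\alpha_T)]$ arbitrarily little. So (2.3) holds if this expectation tends to zero along some sequence $T\to\infty$. If all $Q_k(i)>0$, such a sequence exists for every pair admissible in [1], because the requirement $\mathbb E\int_0^\infty e^{-\rho_ks}\langle r_k\rangle ds<\infty$ made there gives $\int_0^\infty e^{-\rho_ks}\mathbb E|X_s|^2ds<\infty$.

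### B. The verification problem

For $\psi\in\mathcal C$, define the generator and the Hamiltonians by

$$
\mathcal L\psi=\nabla\psi^Tb+\tfrac12\sigma^T\nabla^2\psi\,\sigma+\sum_jq_{ij}\psi(x,j),\qquad
\mathcal H_k^\psi(\pi,\gamma)=\ell_k+\langle\mathcal L\psi\rangle.\tag{2.4}
$$

At fixed $(x,i)$, the function $g_k^\psi:=r_k+\mathcal L\psi$ is a quadratic polynomial in $(u,v)$. Its Hessian in player $k$'s own action is

$$
K_k^\psi=2R_k+D_k^T\nabla^2\psi\,D_k.
$$

**Problem 1.** Minimize the follower's Hamiltonian, and then the leader's Hamiltonian with the follower's response substituted. Show that, when the resulting HJBI equations hold, these pointwise minimizers also minimize the corresponding costs (2.2).

## III. Equilibrium policies and their verification

Two lemmas carry the proof. The first is proved in Appendix A and gives the policies (Theorems 1 and 2). The second is proved in Appendix B and passes from Hamiltonians to costs (Theorem 3).

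**Lemma 1.** Let $g(u,v)$ be a quadratic polynomial with Hessian $K>0$ in $u$ and Hessian $K'$ in $v$, and let $\lambda>0$. For all $\pi,\gamma\in\mathcal P$,

$$
\langle g\rangle+\lambda\int\pi\ln\pi
=g(\bar\pi,\bar\gamma)+\lambda\mathcal D(\pi;\lambda K^{-1})+\tfrac12\operatorname{tr}(K'\Sigma_\gamma)+c,\tag{3.1}
$$

where $c$ depends only on $\lambda$ and $K$. The same holds with the players exchanged.

**Lemma 2.** Let $\psi\in\mathcal C$ and $(\pi,\gamma)\in\mathcal A_k(\psi)$. If $\delta:=\mathcal H_k^\psi(\pi,\gamma)-\rho_k\psi\ge0$, then

$$
J_k(x,i,\pi,\gamma)=\psi(x,i)+\mathbb E_{x,i}\int_0^\infty e^{-\rho_ks}\delta\,ds.\tag{3.2}
$$

We begin with the follower. For $\psi\in\mathcal C$ with $K_2^\psi>0$, put

$$
\begin{aligned}
\Lambda_1^\psi&=-(K_2^\psi)^{-1}\big(2\theta_2R_2+D_2^T\nabla^2\psi\,D_1\big),\\
\Lambda_2^\psi&=-(K_2^\psi)^{-1}\big(D_2^T\nabla^2\psi\,Cx+B_2^T\nabla\psi\big),\\
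\gamma^\psi(\pi)&=\mathcal N\big(\beta,\lambda_2(K_2^\psi)^{-1}\big),\qquad\beta=\Lambda_1^\psi\bar\pi+\Lambda_2^\psi .
\end{aligned}\tag{3.3}
$$

**Theorem 1.** For all $\pi,\gamma\in\mathcal P$, the difference $\mathcal H_2^\psi(\pi,\gamma)-\mathcal H_2^\psi(\pi,\gamma^\psi(\pi))$ equals

$$
\delta_2:=\tfrac12(\bar\gamma-\beta)^TK_2^\psi(\bar\gamma-\beta)+\lambda_2\mathcal D\big(\gamma;\lambda_2(K_2^\psi)^{-1}\big).\tag{3.4}
$$

Hence $\gamma^\psi(\pi)$ is the unique minimizer of $\mathcal H_2^\psi(\pi,\cdot)$.

*Proof.* The gradient of $v\mapsto g_2^\psi(\bar\pi,v)$ is $K_2^\psi(v-\beta)$. Apply Lemma 1, with the players exchanged, to $\gamma$ and to $\gamma^\psi(\pi)$, and subtract. The trace terms cancel because $\pi$ is the same in both. ∎

Given a leader's policy $\pi$, the follower's equation is

$$
\rho_2\psi=\min_{\gamma\in\mathcal P}\mathcal H_2^\psi(\pi,\gamma)=\mathcal H_2^\psi(\pi,\gamma^\psi(\pi)).\tag{3.5}
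$$

Its solution is denoted by $\phi_2(\cdot\,;\pi)$ in [1].

For the leader, fix $\phi_1,\phi_2\in\mathcal C$ with $K_k:=K_k^{\phi_k}>0$, as is needed for the Gaussian policies to be defined. Write $\Lambda_j=\Lambda_j^{\phi_2}$ for $j=1,2$, and set

$$
S=I+\theta_1\Lambda_1,\qquad F=D_1+D_2\Lambda_1,\qquad
\Lambda_3=2S^TR_1S+F^T\nabla^2\phi_1F.
$$

**Assumption 2.** $\det\Lambda_3\ne0$ at every $(x,i)$.

Define

$$
\begin{gathered}
a_*=-\Lambda_3^{-1}\Big[2\theta_1S^TR_1\Lambda_2+(B_1+B_2\Lambda_1)^T\nabla\phi_1+F^T\nabla^2\phi_1(Cx+D_2\Lambda_2)\Big],\\
\pi^*=\mathcal N(a_*,\lambda_1K_1^{-1}),\qquad\gamma^*=\gamma^{\phi_2}(\pi^*).
\end{gathered}\tag{3.6}
$$

Expanding the products recovers the matrix $\Lambda_3$, the mean $\alpha_*$ and the policy pair of [1].

**Theorem 2.** Under Assumption 2, for all $\pi\in\mathcal P$, the difference $\mathcal H_1^{\phi_1}(\pi,\gamma^{\phi_2}(\pi))-\mathcal H_1^{\phi_1}(\pi^*,\gamma^*)$ equals

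$$
\delta_1:=\tfrac12(\bar\pi-a_*)^T\Lambda_3(\bar\pi-a_*)+\lambda_1\mathcal D(\pi;\lambda_1K_1^{-1}).\tag{3.7}
$$

Hence the leader's minimum, $\min_\pi\mathcal H_1^{\phi_1}(\pi,\gamma^{\phi_2}(\pi))$, exists exactly when $\Lambda_3>0$, and then $\pi^*$ is the unique minimizer.

*Proof.* The covariance of $\gamma^{\phi_2}(\pi)$ does not depend on $\pi$. By Lemma 1, the leader's Hamiltonian is therefore

$$
f(\bar\pi)+\lambda_1\mathcal D(\pi;\lambda_1K_1^{-1})+\text{const},\qquad f(a):=g_1^{\phi_1}(a,\Lambda_1a+\Lambda_2).
$$

At $(u,v)=(a,\Lambda_1a+\Lambda_2)$ we have $u+\theta_1v=Sa+\theta_1\Lambda_2$ and $\sigma=Fa+Cx+D_2\Lambda_2$. Thus $\nabla f(a)=\Lambda_3(a-a_*)$, which gives (3.7). If $\Lambda_3>0$, then $\delta_1\ge0$, with equality only at $\pi^*$. Otherwise $\Lambda_3$ has a negative eigenvalue, and translating $\pi^*$ along a corresponding eigenvector sends $\delta_1$ to $-\infty$. ∎

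Evaluating the two Hamiltonians at $(\pi^*,\gamma^*)$ gives the coupled HJBI equations of [1]:

$$
\rho_k\phi_k=\mathcal H_k^{\phi_k}(\pi^*,\gamma^*),\qquad k=1,2.\tag{3.8}
$$

The next result is [1, Theorem 3], with its tail condition and responses made explicit. Appendix C contains the proof.

**Theorem 3.** Under Assumption 2, let $\phi_1,\phi_2$ solve (3.8), and let $(\pi^*,\gamma^*)\in\mathcal A_1(\phi_1)\cap\mathcal A_2(\phi_2)$ for every initial point. Then the following hold at every $(x,i)$.

1. If the leader's minimum exists everywhere, as the HJBI equation of [1] presupposes, then
$$J_1(x,i,\pi^*,\gamma^*)\le J_1(x,i,\pi,\gamma^{\phi_2}(\pi))$$
for every $\pi$ with $(\pi,\gamma^{\phi_2}(\pi))\in\mathcal A_1(\phi_1)$.
2. $J_1(x,i,\pi^*,\gamma^*)=\phi_1(x,i)$.
3. For any $\pi$, let $\psi=\phi_2(\cdot\,;\pi)$ solve (3.5). Then
$$J_2(x,i,\pi,\gamma^\psi(\pi))\le J_2(x,i,\pi,\gamma)$$
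whenever both pairs lie in $\mathcal A_2(\psi)$. For $\pi=\pi^*$, one may take $\psi=\phi_2$.
4. $J_2(x,i,\pi^*,\gamma^*)=\phi_2(x,i)$.

The gaps in assertions 1 and 3 equal $\mathbb E_{x,i}\int_0^\infty e^{-\rho_ks}\delta_k\,ds$ for $k=1$ and $k=2$ respectively, computed along the pair on the right.

**Remark 2.** The proviso in assertion 1 is automatic if each $\phi_1(\cdot,i)$ has a local minimum. At that point $\Lambda_3\ge0$. Being continuous, symmetric and invertible on the connected set $\mathbb R^n$, it is then positive definite everywhere. This covers every quadratic $\phi_1$: the running cost is bounded below (Appendix B), so assertion 2 makes $\phi_1$ bounded below, and it attains its minimum.

Together with Remark 1, this shows that neither the proviso nor the tail condition restricts anything for quadratic solutions with $Q_k(i)>0$. That is the setting of all the simulations in [1].

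**Remark 3.** In [1], the symbol $\gamma^*(\pi)$ stands for two responses. The follower's formula in [1, Theorem 1] uses $\phi_2(\cdot\,;\pi)$, which changes with $\pi$. The leader's formula in [1, Theorem 2] is computed with this function held at $\phi_2=\phi_2(\cdot\,;\pi^*)$. Assertions 3 and 1 use these two responses respectively. They agree at $\pi^*$, so $(\pi^*,\gamma^*)$ is a feedback Stackelberg equilibrium in the sense of [3]–[5].

If one instead assumes $\mathcal H_1^{\phi_1}(\pi,\gamma^*(\pi))\ge\rho_1\phi_1$ for the response built from $\phi_2(\cdot\,;\pi)$, Lemma 2 gives assertion 1 for that response too. Section IV-B shows that this inequality does not follow from (3.8).

## IV. Illustrative examples

Throughout this section,

$$
n=p=m=1,\qquad C=D_1=D_2=0,\qquad R_k=\rho_k=1,\qquad\theta_k=\tfrac12.
$$

Then $K_1=K_2=2$, $\Lambda_1=-\tfrac12$ and $\Lambda_3=\tfrac98$.

For $\pi=\mathcal N(ax,\lambda_1/2)$ and $\gamma=\mathcal N(hx,\lambda_2/2)$, the state is $X_s=xe^{\kappa s}$ with $\kappa=A+B_1a+B_2h$. The running costs are

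$$
\ell_1=\big[Q_1+(a+\tfrac h2)^2\big]x^2+c_1,\qquad
\ell_2=\big[Q_2+(h+\tfrac a2)^2\big]x^2+c_2,\tag{4.1}
$$

where $c_1,c_2$ depend only on the temperatures. For $\psi=wx^2+c_k$ we have $\mathcal H_k^\psi=\ell_k+2\kappa wx^2$.

### A. The leader's Hamiltonian is not convex

At each of the densities $\mathcal N(a_*\pm L,\lambda_1/2)$, formula (3.7) gives $\delta_1=9L^2/16$. Their equal mixture has mean $a_*$ and is at least half of each component. Its relative entropy with respect to $\pi^*$ is therefore at least $L^2/\lambda_1-\ln2$. Thus $\delta_1\ge L^2-\lambda_1\ln2$ at the mixture, which exceeds $9L^2/16$ for large $L$.

### B. The two responses cannot be identified

Take $A=0$, $B_1=B_2=3$, $Q_1=17$ and $Q_2=12$. The response built from $\psi=wx^2+c_2$ has slope $h=-a/2-3w$.

For $\phi_k=x^2+c_k$, formula (3.6) gives $a=-2/3$, $h=-8/3$ and $\kappa=-10$. Equations (3.8) hold because $17+4-20=1$ and $12+9-20=1$.

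Now let the leader use $\hat\pi=\mathcal N(4x/3,\lambda_1/2)$. The function $\psi=\frac43x^2+c_2$ gives $h=-14/3$ and $\kappa=-10$. It solves (3.5) because $12+16-\frac{80}3=\frac43$. Integrating (4.1) yields the following costs.

| Policy pair | $a$ | $h$ | $\kappa$ | $J_1-c_1$ | $J_2-c_2$ |
|---|---|---|---|---|---|
| $(\pi^*,\gamma^*)$ | $-2/3$ | $-8/3$ | $-10$ | $x^2$ | $x^2$ |
| $(\hat\pi,\gamma^{\phi_2}(\hat\pi))$ | $4/3$ | $-11/3$ | $-7$ | $\frac{23}{20}x^2$ | $\frac75x^2$ |
| $(\hat\pi,\gamma^{\psi}(\hat\pi))$ | $4/3$ | $-14/3$ | $-10$ | $\frac67x^2$ | $\frac43x^2$ |

All three pairs are exponentially stable and admissible in [1]. For $x\ne0$, the response in the second row violates the follower's inequality, and the response in the third row violates the leader's.

No other response satisfies both. By Remark 1, every reply to $\hat\pi$ admissible in [1] gives a pair in $\mathcal A_2(\psi)$. By the gap formula, an optimal reply must then equal $\gamma^\psi(\hat\pi)$ at almost every time along its trajectory. It therefore gives the leader the cost $\frac67x^2+c_1$, which is smaller than the cost $x^2+c_1$ of $(\pi^*,\gamma^*)$.

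### C. The tail condition must concern the HJBI solution

Take $A=\frac12$ and $B_k=Q_k=0$. Then $\phi_k=x^2+c_k$ solves (3.8) with $a=h=0$ and $\kappa=\frac12$. The costs of $(\pi^*,\gamma^*)$ are the constants $J_k=c_k$, so the tail condition printed in [1] holds. Nevertheless $J_k\ne\phi_k$ for $x\ne0$.

## V. Conclusion

Centering the reference Gaussian at a policy's own mean splits each Hamiltonian into a quadratic function of the means and a nonnegative relative entropy. This proves the four assertions of [1, Theorem 3], in the corrected form above, by the same argument for both players. The equilibrium obtained is of feedback type. The coupled equations do not in general give the leader's best commitment against a follower who re-solves the whole control problem.

## Appendix A: Proof of Lemma 1

Averaging $g(u,v)$ over $v\sim\gamma$ gives $g(u,\bar\gamma)+\frac12\operatorname{tr}(K'\Sigma_\gamma)$. Let $\nu$ be the density of $\mathcal N(\bar\pi,\lambda K^{-1})$. The function

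$$
u\longmapsto g(u,\bar\gamma)+\lambda\ln\nu(u)
$$

has Hessian $K-K=0$. It is affine, so its $\pi$-average is its value at $\bar\pi$. Adding $\lambda\int\pi\ln(\pi/\nu)$ gives (3.1) with $c=\lambda\ln\nu(\bar\pi)$, which depends only on $\lambda$ and $K$. ∎

## Appendix B: Proof of Lemma 2

Lemma 1 with $g=r_k$ shows that $\ell_k$ is bounded below by a constant, since every term on the right of (3.1) other than $c$ is then nonnegative.

Itô's formula with Markovian switching [12, Chapter 1] states that, for $\psi\in\mathcal C$,

$$
M_t=e^{-\rho_kt}\psi(X_t,\alpha_t)-\psi(x,i)-\int_0^te^{-\rho_ks}\big(\langle\mathcal L\psi\rangle-\rho_k\psi\big)ds
$$

is a local martingale. On $[0,\tau_N]$ the state is bounded, so $\psi$ is bounded and $|\langle\mathcal L\psi\rangle|\le c_N(1+\langle|u|^2+|v|^2\rangle)$. By Assumption 1, the stopped process is dominated by an integrable variable, and hence $\mathbb E_{x,i}M_{\tau_N}=0$. Since $\delta=\ell_k+\langle\mathcal L\psi\rangle-\rho_k\psi$, this reads

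$$
\mathbb E_{x,i}\int_0^{\tau_N}e^{-\rho_ks}\ell_k\,ds+\mathbb E_{x,i}\big[e^{-\rho_k\tau_N}\psi(X_{\tau_N},\alpha_{\tau_N})\big]
=\psi(x,i)+\mathbb E_{x,i}\int_0^{\tau_N}e^{-\rho_ks}\delta\,ds.\tag{B.1}
$$

Both $\ell_k$ and $\delta$ are bounded below, so monotone convergence and (2.3) give (3.2), with the value $+\infty$ allowed. ∎

Conversely, if (3.2) holds with $J_k$ finite, then (B.1) forces (2.3). This is the necessity mentioned in Remark 1.

## Appendix C: Proof of Theorem 3

By Theorem 2 and (3.8), $\mathcal H_1^{\phi_1}(\pi,\gamma^{\phi_2}(\pi))-\rho_1\phi_1=\delta_1$. This vanishes at $\pi=\pi^*$, and it is nonnegative for all $\pi$ when the leader's minimum exists. In either case Lemma 2 gives

$$
J_1(x,i,\pi,\gamma^{\phi_2}(\pi))=\phi_1(x,i)+\mathbb E_{x,i}\int_0^\infty e^{-\rho_1s}\delta_1\,ds.
$$

Assertions 2 and 1 follow.

By Theorem 1 and (3.5), $\mathcal H_2^\psi(\pi,\gamma)-\rho_2\psi=\delta_2\ge0$. Lemma 2 gives

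$$
J_2(x,i,\pi,\gamma)=\psi(x,i)+\mathbb E_{x,i}\int_0^\infty e^{-\rho_2s}\delta_2\,ds.
$$

The integral vanishes at $\gamma=\gamma^\psi(\pi)$, which proves assertion 3. Finally, (3.8) with $k=2$ says that $\phi_2$ solves (3.5) for $\pi=\pi^*$. Taking $(\psi,\pi,\gamma)=(\phi_2,\pi^*,\gamma^*)$ proves assertion 4. ∎
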